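# The Graves Theorem and Changes of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev's form of the Graves theorem says that openness with linear rate of a locally closed set-valued map $F$ survives the addition of a strictly stationary function $f$. We show that the perturbation can be undone by a change of variables if the solutions provided by openness can be chosen continuously. For such a map from a complete metric space $X$ to a normed space, and for $f$ vanishing at the reference point, the graphs of $F$ and $f+F$ are locally homeomorphic after dummy variables are added. The homeomorphism preserves $y$ and moves $x$ by at most $K\|f(x)\|$. No convexity, compactness or separability is needed. If $X$ is separable and the solution sets satisfy a scale-invariant condition of infinite dimensionality, the dummy variables can be removed. Examples show that neither the continuous choice nor this last condition can be omitted. Under Dontchev's assumptions alone, we show that a lower dimension of the solution sets is invariant.

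Two classical results describe a nonlinear equation near a point where its derivative is onto. Lyusternik [15] found in 1934 the tangent directions to the solution set. Graves [12] showed in 1950 that the equation stays solvable, with a linear estimate, when the right side varies. In 1996 Dontchev [7] put this fact in a symmetric form in which no derivative appears.

We write $B_\tau(x)$ for a closed ball and call $F^{-1}(y)=\{x:y\in F(x)\}$ the *solution sets* of a set-valued map $F$. The map is *open with linear rate* around $(x_0,y_0)\in\operatorname{graph}F$, with constant $c>0$, if $B_{c\tau}(y)\subset F(B_\tau(x))$ for all $(x,y)\in\operatorname{graph}F$ near this point and all $\tau$ in a fixed interval $(0,\tau_0]$. A function is *strictly stationary* at $x_0$ if its Lipschitz constant on $B_\tau(x_0)$ tends to zero with $\tau$.

**Theorem 1.1.** (Dontchev [7, Theorem 1.4]). *Let $X$ be a complete metric space and $Y$ a linear space with an invariant metric. Suppose that the graph of $F$ is locally closed at its point $(x_0,y_0)$, that $f:X\to Y$ is strictly stationary at $x_0$, and that $L>0$. Then openness with linear rate, with some constant exceeding $L$, holds for $F$ around $(x_0,y_0)$ exactly when it holds for $f+F$ around $(x_0,y_0+f(x_0))$.*

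The quantitative side of this statement is well developed. By Milyutin's theorem [6], a Lipschitz perturbation lowers the constant by at most its Lipschitz modulus. The resulting threshold for the loss of openness is exact in finite dimensions [9] and in Asplund spaces [11]. For an account of the theory see Ioffe [14].

These results say little about the shape of the solution sets. Extending the Bartle–Graves theorem [3], Dontchev [8] found a continuous local selection of $(f+F)^{-1}$ when $F$ has convex solution sets. Ricceri [17] proved that the fixed points of a contraction with closed convex values form an absolute retract. An and Neeb [1] gave a manifold structure to regular level sets without complementing the kernel, provided that smooth parametrizations are available. For finitely many smooth constraints in $\mathbb R^n$, Guddat, Jongen and Rückmann [13] showed that a compact feasible set keeps its topological type under the Mangasarian–Fromovitz condition. We obtain a conclusion of this last kind for set-valued maps on metric spaces, for all nearby $y$ at once, and with a pointwise estimate.

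From now on $Y$ is a normed space and $X$ is a complete metric space, embedded isometrically in a Banach space $Z$. If $X$ is a Banach space we take $Z=X$. Products carry the sum metric, and
$$d_F(z,y)=\operatorname{dist}((z,y),\operatorname{graph}F).$$
Openness with linear rate is equivalent to the existence of $a>0$, $C_0\ge1$ and a function $r:B_a(x_0)\times B_a(y_0)\to X$, the first ball being taken in $Z$, such that
$$r(z,y)\in F^{-1}(y),\qquad \|r(z,y)-z\|\le C_0\,d_F(z,y). \tag{1}$$
To obtain $r$, apply openness at an almost nearest point of the graph. For the converse, take $z$ in a neighboring solution set. This is the graph form of metric regularity, see [14]. We call $F$ *continuously regular* around $(x_0,y_0)$ if $r$ can be chosen continuous. The graph is then locally closed, since it is locally given by $r(z,y)=z$.

We say that $F$ is *ample* around $(x_0,y_0)$ if there are $\gamma>0$ and a neighborhood $W$ of this point in $\operatorname{graph}F$ with the following property. For every sufficiently small $\delta>0$ there are continuous functions $k_j:W\to X$, $j\in\mathbb Z$, such that $k_j(x,y)\in F^{-1}(y)\cap B_\delta(x)$ and
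$$\|k_j(x,y)-k_{j'}(x',y')\|+\|y-y'\|\ge\gamma\delta\qquad\text{whenever } j\ne j'. \tag{2}$$
This is a scale-invariant version of Toruńczyk's discrete approximation property [19]. Sufficient conditions for both properties are given after the proof of the main theorem.

The dummy variables range over the Banach space
$$H=\{t=(t_n)_{n\ge0}:\ t_n\in Z,\ 2^n\|t_n\|\to0\},\qquad \|t\|=\sup_n2^n\|t_n\|.$$
We normalize $f(x_0)=0$, which only translates the graph of $f+F$.

**Theorem 1.2.** *Let $F$ be continuously regular around $(x_0,y_0)$. There are $\lambda,K>0$ such that the following holds for every $f:X\to Y$ which vanishes at $x_0$ and is Lipschitz with constant $\lambda$ near $x_0$.*

(i) *The map $f+F$ is continuously regular around $(x_0,y_0)$.*

(ii) *There are open neighborhoods $W_0$ and $W_1$ of $(x_0,y_0)$ in the graphs of $F$ and $f+F$, and a homeomorphism $(x,y,w)\mapsto(x',y,w')$ of $W_0\times H$ onto an open subset of $\operatorname{graph}(f+F)\times H$ containing $W_1\times H$, such that*
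$$\|x'-x\|\le K\|f(x)\|.$$

(iii) *If, in addition, $X$ is separable and $F$ is ample around $(x_0,y_0)$, then $f+F$ is ample there. Moreover, there is a homeomorphism $(x,y)\mapsto(h(x,y),y)$ between neighborhoods of $(x_0,y_0)$ in the graphs of $F$ and $f+F$ such that*
$$\|h(x,y)-x\|\le K\|f(x)\|.$$

Every strictly stationary $f$ with $f(x_0)=0$ is admissible, and the displacement is then $o(\|x-x_0\|)$. Using $-f$, we also see that in this case $F$ is continuously regular if and only if $f+F$ is.

The idea behind (ii) is to look at all inexact iterations at once. A rapidly convergent iteration is determined by its errors, and also by its limit together with its deviations from the limit. This is a variant of Toruńczyk's argument in [18]. To compare two maps, we feed both with the same errors and pass from one iteration to the other only when all the remaining errors are small. The outcome is an explicit quantitative relative of Ferry's theorem [10] on approximating small homotopy equivalences by homeomorphisms.

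**Proof of (i) and (ii).** Let $x_0=0$ and $y_0=0$. With $a,C_0$ as in (1), put
$$b=\frac a{10C_0},\qquad C=4C_0,\qquad A=28C^2,\qquad K=70A^2 .$$
Take $0<\varepsilon\le1/(2K)$ and $\lambda=\varepsilon/9$.

We first make $f$ globally defined. Choose $0<\alpha\le b/4$ such that $f$ is $\lambda$-Lipschitz on $X\cap B_{2\alpha}(0)$, and multiply $f$ by $\min\{1,(2-\|x\|/\alpha)_+\}$. The new function is $3\lambda$-Lipschitz on $X$, agrees with the old one for $\|x\|\le\alpha$, and vanishes for $\|x\|\ge2\alpha$. Extend it to $Z\setminus X$ as $\sum_{x\in X}\psi_x(z)f(x)$, where $\{\psi_x\}$ is a locally finite partition of unity subordinate to the sets $\{z:\|z-x\|<2\operatorname{dist}(z,X)\}$. The extension, still denoted by $f$, is continuous and satisfies
$$\|f(z)-f(x)\|\le\varepsilon\|z-x\|\qquad(z\in Z,\ x\in X).$$
Write $F_0=F$, $F_1=f+F$ and $d_i=d_{F_i}$. The last inequality gives
$$d_0(z,y-f(z))\le2d_1(z,y). \tag{3}$$

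For $\|z\|,\|y\|\le b$, run the iteration of [7] with continuous choices:
$$z_0=z,\qquad z_{n+1}=r(z_n,y-f(z_n)).$$
The numbers $e_n=d_0(z_n,y-f(z_n))$ satisfy $e_0\le4b$ and
$$\|z_{n+1}-z_n\|\le C_0e_n,\qquad e_{n+1}\le\|f(z_{n+1})-f(z_n)\|\le e_n/2 .$$
Thus $\|z_n\|\le9C_0b\le a$ and $\|y-f(z_n)\|\le a$, so the iteration is well defined. It converges uniformly to a continuous function $r_1(z,y)$. Passing to the limit in the recursion gives $r_1(z,y)\in F_1^{-1}(y)$, and (3) gives $\|r_1(z,y)-z\|\le Cd_1(z,y)$. The cutoff has no effect near the origin, so (i) follows.

Next we modify $r$ and $r_1$ to make them close everywhere. For $v\in Z$ and $s\ge0$ put
$$[v]_s=v\min\{1,s/\|v\|\},\qquad [0]_s=0.$$
This expression is jointly continuous and $1$-Lipschitz in $s$. Let $V=\{y:\|y\|<\alpha\}$. For $z\in Z$ and $y\in V$ define $p_0(z,y)=r([z]_b,y)$. Writing $x=p_0(z,y)$, define
$$p_1(z,y)=\begin{cases}r_1\big(x+[z-x]_{2C\|f(x)\|},\,y\big)&\text{if }f(x)\ne0,\\ x&\text{if }f(x)=0.\end{cases}$$
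In the first case $\|x\|<2\alpha$, so the argument lies in the domain of $r_1$. Since $d_1(x,y)\le\|f(x)\|$, we have
$$\|p_1(z,y)-p_0(z,y)\|\le5C^2\|f(p_0(z,y))\|. \tag{4}$$
Hence each $p_i$ is continuous, and $p_i(z,y)\in F_i^{-1}(y)$. Moreover,
$$\|p_i(z,y)-z\|\le A\,d_i(z,y)\qquad\text{if }\|z\|\le b. \tag{5}$$
This needs verification only when $i=1$ and $\|z-x\|>2C\|f(x)\|$. In that case (3) yields
$$\|z-x\|\le C\big(2d_1(z,y)+\|f(x)\|+\varepsilon\|z-x\|\big)\le2Cd_1(z,y)+\tfrac34\|z-x\|.$$
So $\|z-x\|\le8Cd_1(z,y)$, and (5) follows from (4).

We come to the main construction. For $t\in H$ let
$$T_n=T_n(t)=2^{-n}\sup_{j\ge n}2^j\|t_j\|.$$
Then $\|t_n\|\le T_n$, $T_{n+1}\le T_n/2$ and $2^nT_n\to0$. Also, $2^nT_n$ is $1$-Lipschitz in $t$. Given $i\in\{0,1\}$ and $(y,t)\in V\times H$, put $z_0=t_0$ and, for $n\ge1$,
$$x_n=p_i(z_{n-1},y),\qquad z_n=x_n+t_n+\big[p_0(z_{n-1},y)-x_n\big]_{T_n/2}. \tag{6}$$
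For $i=0$ the last term vanishes. Let $O_i$ be the open set of those $(y,t)$ for which
$$\|x_N\|+5AT_N<b \tag{7}$$
holds for some $N\ge1$, and let
$$E_i=\{(x,y)\in\operatorname{graph}F_i:\ \|x\|<b,\ y\in V\}.$$

We have $\|z_n-x_n\|\le\frac32T_n$. By (5), $\|x_{n+1}-x_n\|\le2AT_n$ as long as $\|z_n\|\le b$. Under (7), induction shows that this is so for all $n\ge N$. The two sequences therefore have a common limit $x$, with
$$\|x_n-x\|\le4AT_n,\qquad\|z_n-x\|\le5AT_n\qquad(n\ge N). \tag{8}$$
Since $x=p_i(x,y)$, we obtain a map
$$\Psi_i:O_i\to E_i\times H,\qquad\Psi_i(y,t)=\big(x,y,(z_n-x)_{n\ge0}\big).$$
It is continuous, because each $z_n$ is continuous, (7) persists under small changes of $(y,t)$, and (8) controls the tails.

To invert $\Psi_i$, take $(x,y,w)\in E_i\times H$ and put $z_n=x+w_n$ and $x_n=p_i(z_{n-1},y)$. Then (6) becomes an equation $t+\Lambda(t)=s$ for $t$, where $s_0=z_0$, $\Lambda_0=0$ and
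$$s_n=z_n-x_n,\qquad\Lambda_n(t)=\big[p_0(z_{n-1},y)-x_n\big]_{T_n(t)/2}\qquad(n\ge1).$$
By (5), $\|s_n\|\le\|w_n\|+(1+A)\|w_{n-1}\|$ for large $n$, locally uniformly in $(x,y,w)$. Thus $s$ belongs to $H$ and depends continuously on $(x,y,w)$. So does $\Lambda(t)$ for fixed $t$, since $\|\Lambda_n(t)\|\le T_n(t)/2$. Furthermore, $\Lambda:H\to H$ is $\frac12$-Lipschitz. Hence there is a unique solution $t$, and it is continuous in $(x,y,w)$. As $x_n\to x$, condition (7) holds for large $N$. Thus $\Psi_i$ is a homeomorphism.

It remains to compare the two constructions. Fix $(y,t)$ and distinguish their sequences and limits by superscripts. Suppose first that
$$\|p_0(z^0_{n-1},y)-p_1(z^0_{n-1},y)\|\le T_n/2\qquad\text{for all }n\ge1.$$
Then $z_n^1=z_n^0$ for all $n$, and $x_n^1-x_n^0\to0$. So $(y,t)\in O_0$ if and only if $(y,t)\in O_1$, and in that case $x^1=x^0$.

Otherwise let $N$ be the first index at which the inequality fails, and put $u=x_N^0$. Then $z^1_{N-1}=z^0_{N-1}$, and (4) gives
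$$T_N/2<\|x_N^1-u\|\le A\|f(u)\|.$$
In particular $f(u)\neq0$, so $\|u\|<2\alpha$ and $\|f(u)\|\le2\varepsilon\alpha$. It follows that (7) holds for both values of $i$. By (8),
$$\|x^0-u\|\le8A^2\|f(u)\|,\qquad\|x^1-u\|\le9A^2\|f(u)\|.$$
The first inequality implies $\|f(u)\|\le2\|f(x^0)\|$.

Consequently $O_0=O_1$, and $\Theta=\Psi_1\Psi_0^{-1}$ is a homeomorphism $(x,y,w)\mapsto(x',y,w')$ of $E_0\times H$ onto $E_1\times H$ with
$$\|x'-x\|\le34A^2\|f(x)\|\le\|x\|/2. \tag{9}$$
Taking $W_0=E_0\cap\{\|x\|<\alpha/2\}$ and $W_1=E_1\cap\{\|x\|<\alpha/4\}$, we obtain (ii) for the original function. $\square$

To prove (iii) we must cancel the factor $H$ without changing $y$. We follow Toruńczyk's proof of the characterization of Hilbert space [19], see also [5], which uses Bing's shrinking method and a radial squeezing argument going back to Edwards. The parametric theory for Hilbert cube fibers is due to Toruńczyk and West [20]. We claim no novelty for the method in the next three statements. We give proofs because we need an arbitrary metric space of parameters.

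Let $D$ and $S$ be the closed unit ball and the unit sphere of $\ell_2$. We use three classical facts, see [4].

1. The space $\mathbb R^{\mathbb N}$ and all separable infinite-dimensional Banach spaces are homeomorphic to $\ell_2$ (Anderson–Kadec).
2. There is a homeomorphism of $D$ onto $\ell_2\times\ell_2\times\ell_2$ which maps $S\cup\{0\}$ into $\ell_2\times\{0\}\times\{0\}$. This combines Klee's theorem that $D$ is homeomorphic to $\ell_2$ with Anderson's theorem [2] on the infinite deficiency of Z-sets.
3. A continuous function from a closed subset of a metric space into a normed space extends continuously to the whole space (Dugundji).

Fix a metric space $V$. A *$V$-space* is a closed subset of $V\times\ell_2$, up to homeomorphisms preserving the $V$-coordinate. Open subsets of $V$-spaces are $V$-spaces, as are their products with closed subsets of $\ell_2$. A Cauchy sequence in a closed subset of $V\times\ell_2$ converges as soon as its $V$-coordinates do. Maps between $V$-spaces are understood to be continuous and to preserve the $V$-coordinate.

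For an open neighborhood $\Omega$ of the diagonal of $E\times E$, a map $\psi:P\to E$ is *$\Omega$-close* to $\varphi$ if $(\varphi(p),\psi(p))\in\Omega$ for all $p$. Approximation always refers to arbitrary $\Omega$. Powers of $\Omega$ denote compositions of relations. By paracompactness, every $\Omega$ contains the square of a symmetric neighborhood of the diagonal.

A map $\varphi$ *separates* a set $\Gamma\subset P\times P$ if the closure of $(\varphi\times\varphi)(\Gamma)$ misses the diagonal. Every sufficiently close map then separates $\Gamma$ as well. A closed embedding separates every closed $\Gamma$ missing the diagonal. Conversely, a map of $V$-spaces which separates all the sets $\Gamma_n=\{(p,p'):d(p,p')\ge1/n\}$ is a closed embedding, since a sequence with convergent image must itself converge.

**Lemma 1.3.** *Let $q:P\to E$ be a surjective map of $V$-spaces and let $\mathcal G$ be a group of homeomorphisms of $P$. Suppose that, for each closed $\Gamma$ missing the diagonal, $q$ can be approximated by maps $q\theta$, $\theta\in\mathcal G$, which separate $\Gamma$. Then $q$ can be approximated by homeomorphisms that are pointwise limits of maps $q\theta$, $\theta\in\mathcal G$.*

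**Proof.** The hypothesis passes from $q$ to each $q\theta$: apply it to $(\theta\times\theta)(\Gamma)$. Given $\Omega$, start with $q_0=q$ and a symmetric $\Omega_0$ with $\Omega_0^3\subset\Omega$. Inductively choose $q_n=q\theta_n$ which is $\Omega_{n-1}$-close to $q_{n-1}$ and separates $\Gamma_n$. Then choose a symmetric $\Omega_n\subset\{d<2^{-n}\}$ such that $\Omega_n^2\subset\Omega_{n-1}$ and all maps $\Omega_n^3$-close to $q_n$ separate $\Gamma_n$.

The uniform limit of the $q_n$ is $\Omega_n^3$-close to $q_n$ for every $n$. It is therefore a closed embedding, $\Omega$-close to $q$. Its image is dense because each $q_n$ is onto. $\square$

In the next two statements $E$ is a $V$-space such that $E\times\ell_2$ is homeomorphic to an open subset of $V\times\ell_2$. We put $M=E\times D$ and $\partial M=E\times S$, and denote by $\pi:M\to E$ the projection.

**Lemma 1.4.** *Let $J\subset E$ be closed and let $\Omega\subset E\times E$ be an open set containing the diagonal of $J$. For every map $j:J\times S\to E$ sufficiently close to $\pi$ there is a homeomorphism $\theta$ of $M$ such that $\pi\theta=j$ on $J\times S$, $\theta$ is the identity on $E\times\{0\}$, and $(\pi m,\pi\theta m)\in\Omega$ whenever $\theta m\ne m$.*

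**Proof.** By fact 2, write the points of $M$ as $(e,s_1,s_2,s_3)$, with $s_2=s_3=0$ on $E\times(S\cup\{0\})$. Add to $s_2$ the $\ell_2$-coordinate of $e\in E\subset V\times\ell_2$. Then replace $(e,s_3)$ by its image $(y,v)$ in an open set $O\subset V\times\ell_2$. We obtain coordinates $(y,v,s)\in O\times(\ell_2\times\ell_2)$ on $M$. In these coordinates $\pi=\bar\pi(y,v)$ does not depend on $s$, and $(y,s)$ restricts to a closed embedding of $E\times(S\cup\{0\})$ in $V\times\ell_2\times\ell_2$.

Choose a continuous $R:V\times\ell_2\to[0,1]$, positive on $\bar\pi^{-1}(J)$, such that any two points at distance less than $R(o)$ from $o$ lie in $O$ and their $\bar\pi$-images form a pair in $\Omega$.

Let $\iota(e)$ be the $v$-coordinate corresponding to $e$ and $s_3=0$. On $J\times S$ put $v_0=\iota\pi$ and $w=\iota j-\iota\pi$. If $j$ is sufficiently close to $\pi$, then $2\|w\|<R(y,v_0)$. Regard $v_0$ and $w$ as functions of $(y,s)$ and extend them by fact 3. After multiplying $w$ by a Urysohn function equal to one on the image of $J\times S$, we may assume that the inequality holds wherever $w\ne0$, and that $w=0$ on the image of $E\times\{0\}$. Set
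$$\theta(y,v,s)=\Big(y,\ v+\Big(1-\frac{\|v-v_0\|}{2\|w\|}\Big)_+w,\ s\Big),$$
where the added term is zero if $w=0$.

The added term is continuous and $\frac12$-Lipschitz in $v$, so $\theta$ is a homeomorphism of the ambient product. For fixed $(y,s)$ it moves only points of the open ball of radius $2\|w\|$ about $v_0$, and it sends $v_0$ to $v_0+w$. Hence it preserves $M$ and has the required properties. $\square$

Call a closed set $Q\subset E$ *avoidable* if the identity of $E$ can be approximated by maps whose images have closures disjoint from $Q$.

**Proposition 1.5.** *Suppose that every map from a $V$-space into $E$ can be approximated by closed embeddings with avoidable images. Then $\pi:M\to E$ can be approximated by homeomorphisms.*

**Proof.** We may assume that $E\ne\emptyset$. For $u=(e,s)\in\partial M$ and $0\le\tau\le1$ write $\tau u=(e,\tau s)$. Every neighborhood of $\partial M$ contains a collar $\{\tau u:\tau\ge\bar\tau(u)\}$ with $\bar\tau:\partial M\to[\frac12,1)$ continuous. To a closed set $\Gamma\subset M\times M$ missing the diagonal we attach the functions
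$$\delta(m)=\min\{1,\tfrac13\operatorname{dist}((m,m),\Gamma)\},\qquad a(e)=\delta(e,0)/10.$$
The function $\delta$ is positive and $1$-Lipschitz, and no two points within $\delta(m)$ of $m$ form a pair in $\Gamma$.

*Step 1.* Let $Q\ne\emptyset$ be avoidable, let $\eta(e)=\min\{1,\operatorname{dist}(e,Q)\}$, and put
$$M_Q=\{(e,t)\in M:\|t\|\le\eta(e)\},\qquad q(e,t)=(e,\eta(e)t).$$
We show that $q:M\to M_Q$ can be approximated by homeomorphisms equal to the identity on $E\times\{0\}$. It suffices to verify the hypothesis of Lemma 1.3 for the group fixing $E\times\{0\}$ pointwise. Let $\Gamma$ and $\Omega$ be given.

Cover $Q$ by open sets $G\subset E$ such that any two points of $M_Q$ above the same $G$ form a pair in $\Omega$. Choose closed neighborhoods $J_0,J_1,J$ of $Q$, covered by these sets, with $J_0\subset\operatorname{int}J_1$ and $J_1\subset\operatorname{int}J$. Apply Lemma 1.4 to $J$ and to the open set of pairs $(e,e')$ which lie in a common $G$, satisfy $d(e,e')<a(e')$, and do not belong to $(E\setminus\operatorname{int}J_1)\times J_0$. Since $Q$ is avoidable, we obtain $\theta$ such that $\pi\theta(J\times S)$ misses some closed neighborhood $J'\subset J_0$ of $Q$.

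The open set $O'=\{m:\pi\theta m\notin J'\}$ contains $J\times S$ and $(E\setminus\operatorname{int}J_1)\times D$. It therefore contains a collar, given by some $\bar\tau$. Take a continuous $\chi:E\to[0,1]$ equal to one on $J_1$ and to zero off $J$. Let $\sigma$ be the homeomorphism of $M$ which preserves each radius, is affine on its parts $[0,a(e)]$ and $[a(e),1]$, and sends $a(e)$ to $a(e)+\chi(e)(\bar\tau(u)-a(e))$. Then $\sigma(e,t)\in O'$ whenever $\|t\|\ge a(e)$, and $q\theta\sigma$ is $\Omega$-close to $q$.

Suppose that $(m_n,m_n')\in\Gamma$ and that the images of both sequences under $q\theta\sigma$ have the same limit. Since $q$ is a homeomorphism above $E\setminus Q$, this limit must be $(e,0)$ with $e\in Q$. Write $m_n=(e_n,t_n)$. For large $n$ we have $\sigma m_n\notin O'$, hence $\|t_n\|<a(e_n)$. Also $\limsup d(e_n,e)\le a(e)$. Thus $m_n$, and likewise $m_n'$, is eventually within $\delta(e,0)$ of $(e,0)$. This contradiction shows that $q\theta\sigma$ separates $\Gamma$.

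*Step 2.* We now verify the hypothesis of Lemma 1.3 for $\pi$ and the group of all homeomorphisms. Let $\Gamma$ and $\Omega$ be given, with $\Omega\subset\{(e,e'):d(e,e')<a(e')\}$.

Approximate $\pi|_{\partial M}$ by a closed embedding $j$ with avoidable image $Q$, and take $\theta$ from Lemma 1.4 with $J=E$. Without changing $\pi\theta$, we can arrange that $\theta(u)=(j(u),0)$ on $\partial M$. To do so, identify $(D,0)$ with $(\ell_2,0)$ and subtract an extension to $E$ of the second coordinate of $\theta j^{-1}$. Take $g:M\to M_Q$ from Step 1 and put $\varphi=\pi g\theta$. If these approximations are fine enough, $\varphi$ is $\Omega$-close to $\pi$.

We have $\varphi=j$ on $\partial M$. Since the fibers of $M_Q$ shrink to points at $Q$,
$$\varphi(m_n)\to j(u)\quad\text{implies}\quad m_n\to u. \tag{10}$$
Moreover, $\varphi$ can be approximated by compositions of $\pi$ with homeomorphisms of $M$, namely by $\pi(g')^{-1}g\theta$ with $g'$ a finer approximation from Step 1. It therefore suffices to find a homeomorphism $\sigma$ of $M$ such that $\pi\sigma=\pi$ and $\varphi\sigma^{-1}$ separates $\Gamma$.

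Put $\mu(u)=\min_{0\le\tau\le1}\delta(\tau u)$, a positive $1$-Lipschitz function on $\partial M$. The map $j$ separates the pairs $(u,u')$ with $d(u,u')\ge\mu(u)^2/10$. On a sufficiently thin collar, $\varphi(\tau u)$ is as close to $j(u)$ as we wish. So there is a continuous $\tau_1:\partial M\to[\frac12,1)$ such that $\varphi$ separates
$$\{(\tau u,\tau'u'):\ \tau\ge\tau_1(u),\ \tau'\ge\tau_1(u'),\ d(u,u')\ge\mu(u)^2/10\}. \tag{11}$$

Given $\tau_i$, property (10) shows that the closure of $\varphi(\{\tau u:\tau\le\tau_i(u)\})$ misses $Q$. Choose a closed neighborhood $Q_i$ of $Q$ which misses this closure and lies within $1/i$ of $Q$. Then choose a continuous $\tau_{i+1}$ with $\max\{\tau_i,1-1/i\}<\tau_{i+1}<1$ and $\varphi(\tau u)\in Q_i$ for $\tau\ge\tau_{i+1}(u)$.

Let $\tau_0=0$. Define $\ell:M\to[0,\infty]$ by $\ell(\tau_i(u)u)=i$, by affine interpolation along radii, and by $\ell=\infty$ on $\partial M$. With $\omega(s)=s/(1+s)$ and $\omega(\infty)=1$, put
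$$\sigma(\tau u)=Ru,\qquad R=a(e)\min\{\ell,1\}+(1-a(e))\,\omega\big(\mu(u)(\ell-1)_+/10\big),$$
where $\ell=\ell(\tau u)$ and $e=\pi u$. The function $R$ is continuous and increases strictly from $0$ to $1$ on each radius. For $\tau\le\frac12$ it lies between $a(e)\tau$ and $2a(e)\tau$. Hence $\sigma$ is a homeomorphism.

Suppose that $(\sigma m_n,\sigma m_n')\in\Gamma$ and that $\varphi(m_n)$ and $\varphi(m_n')$ tend to the same $e$. By (10), $e\notin Q$. The choice of the $Q_i$ then shows that, for large $n$, the numbers $\ell(m_n)$ and $\ell(m_n')$ are bounded and differ by at most $2$. After passing to a subsequence there are two cases.

If both numbers are at most $3$, then the value of $R$ at $m_n$ is at most $\frac3{10}\delta(\pi m_n,0)$, while $\limsup d(\pi m_n,e)\le a(e)$. The same holds for $m_n'$. So $\sigma m_n$ and $\sigma m_n'$ are eventually within $\delta(e,0)$ of $(e,0)$, a contradiction.

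If both numbers are at least $1$, let $u_n,u_n'$ be the endpoints of the corresponding radii and put $\mu_n=\mu(u_n)$. By (11), eventually $d(u_n,u_n')<\mu_n^2/10$. The function $\omega$ is $1$-Lipschitz and satisfies $|\omega(\mu s)-\omega(\mu's)|\le|\mu-\mu'|/\mu$. So the two values of $R$ differ by at most $\mu_n/2$. Thus $d(\sigma m_n,\sigma m_n')\le\mu_n\le\delta(\sigma m_n)$, again a contradiction. $\square$

**Proof of Theorem 1.2 (iii).** We keep the earlier notation and replace $Z$ by the closed linear span of $X$. Then $H$ is homeomorphic to $\ell_2$ and to $D$. Let $W$ and $\gamma\le1$ be as in (2). Take $\alpha$ so small that $W$ contains all points of $\operatorname{graph}F$ with $\|x\|,\|y\|\le2\alpha$.

We first transfer ampleness. For $(x,y)\in E_1$ with $\|x\|<2\alpha$, put
$$\xi=k_j(x,y-f(x)),\qquad \tilde k_j(x,y)=r_1(\xi,y).$$
Since $d_1(\xi,y)\le\varepsilon\delta$, we have $\|\tilde k_j(x,y)-\xi\|\le C\varepsilon\delta$. If $\xi'$ is obtained in the same way from $(x',y')$ and $j'\ne j$, then (2) gives
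$$\gamma\delta\le(1+\varepsilon)\big(\|\xi-\xi'\|+\|y-y'\|\big)+2\varepsilon\delta.$$
For $\varepsilon$ small in terms of $\gamma$ and $C$, the functions $\tilde k_j$ thus move points by at most $2\delta$ and satisfy (2) with right side $\gamma\delta/2$. So $F_1$ is ample, and so is $f+F$ for the original $f$. After decreasing $\gamma$, we use the same $\gamma$ for both maps.

Now consider the $V$-spaces
$$U_i=\{(x,y)\in E_i:f(x)\ne0\}\subset\{\|x\|<2\alpha\}.$$
The map $\Psi_i^{-1}$ takes $U_i\times H$ onto an open subset of $V\times H$. We check the remaining hypothesis of Proposition 1.5 for $U_i$. Fix a small $\delta_0>0$, put $\delta_l=\delta_0(\gamma/(16A))^l$, and let $k^l_j$ be the functions provided by the ampleness of $F_i$ at scale $\delta_l$.

Let $P$ be closed in $V\times\mathbb R^{\mathbb N}$, with coordinates $y,c_1,c_2,\dots$. Let $\varphi=(\xi_0,y):P\to U_i$ and $\Omega$ be given. Choose a positive $\frac12$-Lipschitz function $g$ on $U_i$, for the metric of $Z\times Y$, such that every $e'\in\operatorname{graph}F_i$ within $g(e)$ of $e$ lies in $U_i$ and satisfies $(e,e')\in\Omega$.

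Choose functions $c^l$ on $P$ so that $c^l=0$ for even $l$, while each function $nc_m-s$, with $n,m\ge1$ and $s\in\{0,1,2\}$, occurs as $c^l$ for infinitely many odd $l$. Let $\beta:\mathbb R\to[0,1]$ be continuous, equal to one on the intervals $I_j=[3j,3j+2]$ and to zero at the points $3j-\frac12$. Put
$$\chi_l=\beta(c^l)\min\Big\{1,\Big(\frac{g(\varphi)}{4A\delta_l}-1\Big)_+\Big\}.$$
On the set where $3j-\frac12\le c^l\le3j+\frac52$, define
$$\xi_l=p_i\big((1-\chi_l)\xi_{l-1}+\chi_l\,k^l_j(\xi_{l-1},y),\ y\big).$$
By (5), step $l$ moves a point by at most $2A\delta_l$, and it does nothing unless $g(\varphi)>4A\delta_l$. The total displacement is therefore less than $g(\varphi)$. So all steps are defined and continuous, and $(\xi_l,y)$ converges uniformly to a map $\psi:P\to U_i$ which is $\Omega$-close to $\varphi$.

The steps after the $l$-th move a point by at most $\gamma\delta_l/4$ in total. Hence, by (2),
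$$d(\psi(p),\psi(p'))\ge\gamma\delta_l/2 \tag{12}$$
whenever $g(\varphi)\ge8A\delta_l$ at both points and $c^l(p),c^l(p')$ lie in different intervals $I_j$.

Suppose that $\psi(p_\nu)$ converges in $U_i$. Since $g(\varphi)\ge\frac23g(\psi)$, the numbers $g(\varphi(p_\nu))$ are bounded away from zero. Any two real numbers can be placed simultaneously in $\bigcup_jI_j$ by subtracting one of $0,1,2$. Thus (12) implies $|c_m(p_\nu)-c_m(p_{\nu'})|\le2/n$ for large $\nu,\nu'$. All coordinates of $p_\nu$ converge, so $p_\nu$ converges in $P$. This proves that $\psi$ is a closed embedding.

To see that its image is avoidable, apply the same construction to the identity of $U_i$ and an arbitrary $\Omega$, but with $c^l=3$ for even $l$. We get another closed embedding. The argument for (12), at a sufficiently large even $l$, shows that the two images have no common point.

Proposition 1.5 now gives homeomorphisms $h_i:U_i\times H\to U_i$ which preserve $y$ and change $x$ by less than $\|f(x)\|$. By (9), $\|f(x')-f(x)\|\le\|f(x)\|/2$, so $\Theta$ maps $U_0\times H$ onto $U_1\times H$. Define a bijection $E_0\to E_1$ as $h_1\Theta h_0^{-1}$ on $U_0$ and as the identity on $E_0\setminus U_0=E_1\setminus U_1$.

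Let $(u,y)=h_0(x,y,w)$ and $(u',y)=h_1\Theta(x,y,w)$. Then $\|f(x)\|\le2\|f(u)\|$, and
$$\|u'-u\|\le(34A^2+3)\|f(x)\|\le K\|f(u)\|\le2K\|f(u')\|,$$
where the last inequality uses $K\varepsilon\le\frac12$. These estimates show that the bijection and its inverse are continuous also at the points where $f$ vanishes. It fixes the origin, and its restriction to a small neighborhood proves (iii) for the original function. $\square$

For the class of maps considered in [8], our hypotheses take a simple form.

**Proposition 1.6.** *Let $X$ be a Banach space. Suppose that $F$ has locally closed graph and is open with linear rate around $(x_0,y_0)$, and that its solution sets for $y$ near $y_0$ have convex intersections with a fixed ball about $x_0$. Then $F$ is continuously regular around this point. If $X$ is separable and $x_0$ has no compact neighborhood in $F^{-1}(y_0)$, then $F$ is also ample there.*

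**Proof.** Let $(x_0,y_0)=(0,0)$, and take $C_0$ for which (1) holds without continuity. Near the origin, on the set where $d_F>0$, consider
$$(z,y)\mapsto\operatorname{cl}\{x\in F^{-1}(y):\|x-z\|<2C_0d_F(z,y)\}.$$
This map has nonempty closed convex values, and it is lower semicontinuous by openness. Michael's theorem [16] gives a continuous selection $r$. Setting $r(z,y)=z$ where $d_F=0$, we obtain (1) with the constant $C=2C_0$.

For the second assertion, choose $a,c>0$ such that, for small $y$, the sets $F^{-1}(y)\cap B_{2a}(0)$ are closed and convex and come within $\|y\|/c$ of every point of $\Sigma=F^{-1}(0)\cap B_a(0)$. The bounded set $\Sigma$ is not totally bounded. So there is $\vartheta\in(0,a]$ such that every finite-dimensional subspace is at distance at least $\vartheta$ from some point of $\Sigma$.

Choose increasing finite-dimensional subspaces $X_n$ with dense union and points $u_n\in\Sigma\cap X_{n+1}$ with $\operatorname{dist}(u_n,X_n)\ge\vartheta$. For a sum with at most four nonzero terms,
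$$\operatorname{dist}\Big(\sum_mc_mu_m,\,X_n\Big)\ge\kappa|c_n|,\qquad\kappa=\vartheta(1+a/\vartheta)^{-3}. \tag{13}$$
Indeed, if $m\ge n$ is the highest index present, the distance is at least $\vartheta|c_m|$. Deleting that term therefore multiplies the distance by at most $1+a/\vartheta$.

Let $\eta>0$ be small. A partition of unity gives continuous functions $\xi:X\to X$ and $\ell:X\to[1,\infty)$ such that $\|\xi(x)-(1-\eta)x\|\le\eta\kappa/16$ and $\xi(x)\in X_n$ for $n\ge\ell(x)$. Choose distinct integers $\nu(j,m)\ge m+1$, for $j\in\mathbb Z$ and $m\ge1$. When $\ell(x)=m+s$ with $0\le s\le1$, put
$$w_j(x)=(1-s)u_{\nu(j,m)}+s\,u_{\nu(j,m+1)},\qquad k_j(x,y)=r\big((1-\eta)x+\eta w_j(x),\,y\big).$$
By convexity, the first argument of $r$ is within $\eta\|y\|/c$ of $F^{-1}(y)$. Thus, on a neighborhood of the origin in the graph that does not depend on $\eta$,
$$\|k_j(x,y)-\xi(x)-\eta w_j(x)\|\le\eta\kappa/8,\qquad\|k_j(x,y)-x\|\le3a\eta.$$

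Let $j\ne j'$ and, say, $\ell(x)\ge\ell(x')$. Some $u_n$ with $n\ge\ell(x)$ has coefficient at least $\frac12$ in $w_j(x)$ and does not occur in $w_{j'}(x')$. Since $\xi(x),\xi(x')\in X_n$, (13) gives $\|k_j(x,y)-k_{j'}(x',y')\|\ge\eta\kappa/4$. This is (2) with $\delta=3a\eta$ and $\gamma=\kappa/(12a)$. $\square$

Thus, for strictly stationary perturbations, the continuous selection of [8] is strengthened to a correspondence between all nearby solutions. As with Theorem 1.1, a derivative may be absorbed into $F$. If $g$ is strictly differentiable at $x_0$ and the map $g(x_0)+\nabla g(x_0)(\cdot-x_0)+F$ satisfies our hypotheses, then $g+F$ is obtained from it, in the sense of (ii) or (iii), by a substitution $x'=x+o(\|x-x_0\|)$.

Convexity is not necessary for continuous regularity. Let $R:X\to Y$ be a continuous linear surjection of Banach spaces. By the Bartle–Graves theorem it has a continuous right inverse $s$ with $\|s(v)\|\le\mathrm{const}\,\|v\|$. If $P$ is a Lipschitz retraction of $Y$ onto a set $\Sigma$, then $F(x)=Rx-\Sigma$ satisfies (1) with
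$$r(z,y)=z+s\big(P(Rz-y)-(Rz-y)\big).$$
An example is the complementarity set $\Sigma=\{(u,v):u\wedge v=0\}$ in the square of a Banach lattice, with $P(u,v)=(u-u\wedge v,\,v-u\wedge v)$.

Openness with linear rate cannot replace continuous regularity in Theorem 1.2. Take $X=\mathbb R^2\times\ell_2$, $Y=\mathbb R$ and
$$F^{-1}(y)=\{(s,t,\xi):t\in\{0,y\}\},\qquad f(s,t,\xi)=s^2.$$
This map has closed graph and is open with linear rate. It is also ample, by Proposition 1.6 applied in the factor $\ell_2$. For $y>0$ the points $(0,0,0)$ and $(0,y,0)$ lie in different components of $F^{-1}(y)$, and $f$ vanishes at both. In $(f+F)^{-1}(y)$ they are joined through $(\sqrt y,0,0)$ by a path that shrinks to the origin as $y\to0$. So the homeomorphisms in (ii) and (iii) cannot exist.

Nor can ampleness be omitted from (iii). On $X=\mathbb R^2$ let $F^{-1}(y)=\{(s,t):|t|\le|y|\}$ and $f(s,t)=s^2$. Then $F$ is continuously regular and $F^{-1}(0)$ is a line, while $(f+F)^{-1}(0)$ has interior points arbitrarily near the origin.

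The topology of the solution sets may therefore change under the assumptions of Theorem 1.1, but a measure of their size does not. Call $F$ *$s$-thick* around $(x_0,y_0)$ if there are $\gamma,\tau_0>0$ such that, for all nearby $(x,y)\in\operatorname{graph}F$ and all $0<\rho\le\tau\le\tau_0$, the set $F^{-1}(y)\cap B_\tau(x)$ contains at least $\gamma(\tau/\rho)^s$ points with mutual distances at least $\rho$. The supremum of such $s$ is a uniform local version of the lower dimension of fractal geometry.

**Proposition 1.7.** *Under the assumptions of Theorem 1.1, let $F$ be open with linear rate around $(x_0,y_0)$. Then this supremum is the same for $F$ around $(x_0,y_0)$ and for $f+F$ around $(x_0,y_0+f(x_0))$.*

**Proof.** By Theorem 1.1, $G=f+F$ is open with some constant $c$. Let $F$ be $s$-thick and $0<s'<s$. Choose $0<q<1/10$ with $\gamma(10q)^{-s}\ge q^{-s'}$, and work in a neighborhood where $f$ is $cq$-Lipschitz.

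For $(x,y)\in\operatorname{graph}G$ near the reference point and small $\tau$, the set $F^{-1}(y-f(x))\cap B_{\tau/2}(x)$ contains at least $q^{-s'}$ points $x_j$ that are $5q\tau$ apart. The point $y-f(x)+f(x_j)\in G(x_j)$ is within $cq\tau$ of $y$. Hence there are $x_j'\in G^{-1}(y)\cap B_{q\tau}(x_j)$. The balls $B_{q\tau}(x_j')$ lie in $B_\tau(x)$ and are at least $q\tau$ apart.

Repeating the argument in each ball, we find after $n$ steps at least $q^{-ns'}$ points of $G^{-1}(y)\cap B_\tau(x)$ that are $q^n\tau$ apart. Thus $G$ is $s'$-thick, with constant $q^{s'}$. The reverse inequality follows by using $-f$. $\square$

We have not optimized $\lambda$ and $K$ in Theorem 1.2, so for the exact constant of openness one should still use Theorem 1.1. Separability enters only in the removal of the dummy variables. We do not know whether they can always be removed when $X$ is a nonseparable Banach space and $F$ is a continuous linear surjection.
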